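# Which event-triggering conditions admit a stabilizing output feedback law for linear systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the output-based triggering mechanisms under which a linear plant can be stabilized. The mechanisms are hybrid systems that are closed, homogeneous and of bounded transmission rate. The controllers are causal and remain at rest on zero data. The actuator is either wired to the controller or served by a separate link. A stabilizing controller exists if and only if every unforced solution that transmits only zeros converges to the origin. In that case, a single controller built without knowledge of the mechanism ensures global exponential stability, and a one-parameter variant ensures input-to-state stability. We deduce the exact set of admissible thresholds and dwell-times for the usual relative rule. We then show that a linear controller of the plant's order, wired to the actuator, tolerates any threshold below one if the dwell-time satisfies an explicit bound involving only the unstable poles. This holds for controllable, detectable, right-invertible plants with no zero at the origin. Finally, when the output and the input are transmitted together and there is no disturbance, a nonlinear controller tolerates any threshold below one and any dwell-time at which the sampled plant is minimal.

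## I. Introduction

Event-triggered control saves communication by transmitting a measurement only when a criterion is violated [1]. When only an output is measured, the criterion is usually combined with a timer, since transmissions may otherwise accumulate [2], [3]. The rule then has two parameters, a relative threshold $\sigma$ and a dwell-time $T$, and one would like both to be large.

In the emulation approach, the feedback law is fixed first and the rule is adapted to it [2]–[6]. Abdelrahim, Postoyan, Daafouz and Nešić [7] pointed out that this first choice may be restrictive. They proposed linear matrix inequalities (LMIs) to design both objects together and to enlarge $T$ and $\sigma$; see also [8], [9]. These results are sufficient conditions, which treat the sampling error as a small perturbation. When they fail, we cannot tell whether the rule, the controller or the analysis is at fault.

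This paper addresses the existence question behind co-design: *given a triggering mechanism, can any controller stabilize the plant, and must that controller be tailored to the mechanism?* To our knowledge, no necessary and sufficient condition is available for a general class of mechanisms. Separation results for event-triggered loops concern stochastic optimal control with specific structures [10]–[12]. Results on irregular sampling give conditions on the sampling instants under which the state can be reconstructed [13], [14]. In our setting, the instants depend on the state, the gaps may be unbounded, and the samples need not determine the state.

We prove three results.

1. For closed, homogeneous mechanisms of bounded rate that read the plant output, stabilizability is equivalent to a test on the *open-loop* plant (Theorem 1). One controller works for all mechanisms that pass the test. As far as stability is concerned, co-design is therefore unnecessary in this class.
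2. For a linear controller wired to the actuator, nonminimum-phase zeros restrict neither $\sigma$ nor $T$, under the rank conditions of Theorem 2. In contrast, small-gain certificates such as that of [7] force $\sigma\to0$ when an unstable pole approaches a zero.
3. In the synchronous loop of [7], every $\sigma<1$ and every non-pathological $T$ can be achieved together for a minimal, undisturbed plant, if nonlinear controllers are allowed (Theorem 3).

Several ideas come from earlier work. Theorem 1 is related to Sontag's conditions for abstract regulation [15], to the use of detectability in certainty-equivalence control [16], and to stabilization from level crossings [17]. Counting the errors of a predictor, in particular with a determinant, is a technique of online learning [18]; error counts have been used for control in [19]. Theorem 2 adapts the zero shifting of generalized hold functions [20] to a time-invariant controller and state-dependent sampling.

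Section II fixes the notation and Section III states the problem. The characterization is given in Section IV and applied to the threshold and the dwell-time in Section V. Section VI revisits the example of [7], and Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|d|_{[s,t]}:=\sup_{[s,t]}|d|$. Hybrid solutions are understood as in [21], but we omit the jump counter. A bound at time $t$ applies to all values taken at that time, and "from $s$ to $t$" refers to two ordered hybrid times. Bounds are asserted on the domain of each solution. A solution is *complete* if it is defined for all $t\ge0$.

A period $T$ is *non-pathological* if no two eigenvalues of the plant matrix differ by a nonzero multiple of $2\pi\mathrm j/T$. Sampling with a zero-order hold at such a period preserves controllability and observability.

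We use two known facts.

**F1** (squashing lemma [22]). If $(A,B)$ is controllable and $T,\epsilon>0$, there is a matrix $H$ such that $|e^{(A+BH)t}|\le\epsilon e^{-t}$ for all $t\ge T$.

**F2** (Wirtinger's inequality, used for sampled-data systems in [23]). If $\phi$ is absolutely continuous and $\phi(0)=0$, then $\|\phi\|_{L_2(0,T)}\le\frac{2T}{\pi}\|\dot\phi\|_{L_2(0,T)}$.

## III. Problem statement

Consider the plant
$$\dot x=Ax+Bu+w,\qquad y=Cx+v, \tag{1}$$
where $x\in\mathbb R^n$ and $d:=(w,v)$ is measurable and locally bounded. A *triggering mechanism* is a hybrid system
$$\dot q=f(q,y),\quad (q,y)\in\mathcal C,\qquad\qquad q^+=g_i(q,y),\quad (q,y)\in\mathcal D_i, \tag{2}$$
with $i$ in a finite set. Its state is $q=(\eta,\theta)$. The vector $\eta$ stores signals, and $\theta$ gathers clocks and counters and lies in a compact set. A jump of type $i$ transmits $z=E_iy$, where $E_i$ is a given matrix. Internal jumps correspond to $E_i=0$. We write $C_i:=E_iC$.

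**Assumption 1.**

(i) The sets $\mathcal C,\mathcal D_i$ are closed and the maps $f,g_i$ are continuous.

(ii) There is a dilation $\delta_\lambda=\operatorname{diag}(\lambda^{a_1},\lambda^{a_2},\dots)$, with all $a_j\ge1$, such that the following holds for every $\lambda>0$. The substitution $(\eta,y)\mapsto(\delta_\lambda\eta,\lambda y)$ preserves $\mathcal C$ and $\mathcal D_i$, multiplies the $\eta$-components of $f,g_i$ by $\delta_\lambda$, and leaves their $\theta$-components unchanged.

(iii) Whatever $y$ is, at most $N$ jumps occur in any time interval of length one. □

We measure the state by
$$\rho:=|x|+\|\eta\|,\qquad \|\eta\|:=\Big(\sum_j|\eta_j|^{D/a_j}\Big)^{1/D},\qquad D:=2\max_ja_j .$$

The main example is the rule of [3], [7], applied to the sensor link. Let $\hat y$ be the last transmitted output and $\tau$ the time since that transmission. The rule is
$$\begin{aligned}&\text{wait if }&&|\hat y-y|\le\sigma|y|\ \text{ or }\ \tau\le T,\\ &\text{transmit if }&&|\hat y-y|\ge\sigma|y|\ \text{ and }\ \tau\ge T,\end{aligned} \tag{3}$$
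with $\sigma,T>0$. It satisfies Assumption 1 with $\eta=\hat y$ and $\theta=e^{-\tau}\in[0,1]$. In the notation of [7], $\sigma=(\varepsilon\mu)^{-1/2}$. Periodic event-triggering, time-outs and asynchronous sensors also fit Assumption 1. So do time-regularized dynamic rules [24] with quadratic supply rates, by giving weight two to the dynamic variable. Absolute thresholds do not fit.

A *controller* is any causal rule that computes $u$ from the instants, types and values of the transmissions. It does not know the initial state of (2). We only require that it have a rest state, from which it returns $u=0$ as long as all received values are zero.

The actuator side is described by the next assumption.

**Assumption 2.** A state feedback implementation is available, with input $\hat x$, output $u$ and internal state $\zeta$ (clocks excluded). There are $M_0\ge1$ and $\alpha_0\in(0,1]$ such that, when it is connected to
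$$\dot{\hat x}=A\hat x+Bu, \tag{4}$$
every solution $\chi:=(\hat x,\zeta)$ satisfies $|u|\le M_0|\chi|$ and $|\chi(t)|\le M_0e^{-\alpha_0(t-s)}|\chi(s)|$ for $t\ge s$. □

If $(A,B)$ is stabilizable, we may take $u=K\hat x$. If the actuator has its own link, we may take any exponentially stabilizing periodic or event-triggered state feedback, with $\zeta$ the held input.

Our objective is to decide whether some controller stabilizes (1), (2), and to construct one when it exists.

## IV. Main results

**Definition 1.** A *null run* is a solution to (1), (2) with $u=0$ and $d=0$ in which every transmitted value is zero. This includes solutions without transmissions. The plant is *detectable through the mechanism* if $\rho\to0$ along every complete null run. □

We introduce two controllers. Both run the model (4) with the feedback of Assumption 2, and both reset $\hat x$ at some transmissions. Neither uses $f$, $g_i$, $\mathcal C$ or $\mathcal D_i$.

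**Controller I** (for $d=0$). Keep the affine set of current states that are compatible with the past input and the received values. When a received value differs from $C_i\hat x$, reset $\hat x$ to the element of least norm in the updated set.

**Controller II** (with gain $\kappa\ge1$). Let $F:=A+(|A|+1)I$, and let $\Omega_0>0$ solve $F^T\Omega_0+\Omega_0F=I$. Run
$$\dot\Omega=I-F^T\Omega-\Omega F,\quad\Omega(0)=\Omega_0,\qquad r(t):=\sup_{0\le s\le t}e^{s-t}|\chi(s)| . \tag{5}$$
On receiving $z$, compute $\nu:=z-C_i\hat x$. If $|\nu|\le\kappa^{-1/4}r$, discard the sample. Otherwise perform the *update*
$$\Omega^+=\Omega+\kappa C_i^TC_i,\qquad \hat x^+=\hat x+\kappa(\Omega^+)^{-1}C_i^T\nu . \tag{6}$$

Controller II is thus based on a least-squares filter with forgetting, which ignores the samples that it has predicted well.

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

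(a) Some controller, started at rest, ensures $\rho\to0$ along every complete solution with $d=0$.

(b) The plant is detectable through the mechanism.

(c) There are $M,\alpha>0$ such that, with Controller I and $d=0$, every solution satisfies
$$\rho(t)+|\chi(t)|\le Me^{-\alpha t}\big(\rho(0)+|\chi(0)|\big).$$

(d) There are $\kappa^*,M,\alpha>0$ such that, with Controller II and any $\kappa\ge\kappa^*$, every solution satisfies
$$\rho(t)+|\chi(t)|\le Me^{-\alpha t}\big(\rho(0)+|\chi(0)|\big)+M\kappa\,|d|_{[0,t]} . \tag{7}$$
□

Condition (b) involves neither $B$ nor the feedback, and Assumption 2 does not involve the mechanism. The two sides of the loop can therefore be designed separately, as in the classical case. The constants $\kappa^*,M,\alpha$ do depend on both sides.

The proof does not construct an observer that converges for arbitrary inputs. It relies on the next lemma, in which $z(t)$ denotes the transmitted value at a transmission and zero at all other times.

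**Lemma 1.** Under Assumption 1 and (b), there are $M_1,\alpha_1>0$ such that, for every input $u$, every solution to (1), (2) satisfies
$$\rho(t)\le M_1e^{-\alpha_1(t-s)}\rho(s)+M_1\sup_{s\le s'\le t}e^{-\alpha_1(t-s')}b(s'),\qquad b:=|u|+|d|+|z|. \tag{8}$$
□

While the model predicts the samples, $u$ and $z$ decay, and (8) forces the state to decay as well. It remains to show that the model is rarely wrong. Controller I is wrong at most $n$ times. For Controller II, at most $5n+1$ updates matter on an interval of any given length, provided that $\kappa$ is large and the state dominates the disturbance.

## V. Optimization problems

The optimization problems of [7] aim at enlarging $T$ and $\sigma$. We now determine how far these parameters can go.

### A. Admissible thresholds and dwell-times

**Corollary 1.** Let Assumption 2 hold and suppose that $A$ is not Hurwitz.

(i) For rule (3), statements (a)–(d) hold if and only if $\sigma<1$, the pair $(C,e^{AT})$ is detectable, and $A$ is nonsingular.

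(ii) If a time-out of any finite length is added to (3), the first two conditions suffice. They also suffice when the threshold is checked only every $T$ units of time, again with a time-out.

(iii) Let $y$ be split among asynchronous sensors, each using (3) with a time-out, a threshold $\sigma_i<1$ and a non-pathological dwell-time $T_i$. If $(C,A)$ is detectable, then (a)–(d) hold. □

Stability thus imposes no trade-off between $\sigma$ and $T$. For the sensor link, item (ii) also answers a question raised in [7] about the sampling period in periodic event-triggered co-design: every non-pathological period can be used. Nonsingularity is needed in (i) because the controller does not know $\hat y(0)$, so a nonzero equilibrium may never be reported.

### B. Linear controllers

We now take $d=0$ and consider rule (3) with a controller that is wired to the actuator and reads the held signal $\hat y$:
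$$\dot x_c=A_cx_c+B_c\hat y,\qquad u=C_cx_c+D_c\hat y . \tag{9}$$

Small-gain certificates, including [7, (13)], require the $L_2$-gain from $\hat y-y$ to $y$ to be smaller than $1/\sigma$. Consider a single-input single-output plant with a real pole $p_0>0$ and a real zero $z_0>0$. The corresponding transfer function equals $-1$ at $p_0$ and $0$ at $z_0$. By the maximum modulus principle, such a certificate requires
$$\sigma<\frac{|p_0-z_0|}{p_0+z_0}, \tag{10}$$
whatever the controller order and the dwell-time. The next theorem shows that the loop itself has no such limitation. Define
$$\Lambda:=\max_j|\lambda_j|+\sum_j\operatorname{Re}\lambda_j,$$
where the $\lambda_j$ are the eigenvalues of $A$ with nonnegative real part, counted with multiplicity. We set $\Lambda:=0$ if there are none.

**Theorem 2.** Suppose that $(A,B)$ is controllable, $(C,A)$ is detectable and $\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$ has full row rank. If
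$$\sigma^2+3\Lambda T<1, \tag{11}$$
then there is a controller (9) of order $n$ such that $(x,x_c,\hat y)=0$ is globally exponentially stable for (1), (3), (9) with $d=0$, uniformly in $\tau(0)$. □

The proof is constructive. It exploits the fact that the rule ignores $y$ for $T$ units of time after each transmission. During that time, the controller moves the state so that the sensor subsequently sees, up to a small error, a plant with a freely chosen input matrix. The price is a transient during the dwell-time, which may be large, as with generalized holds [25].

### C. Synchronous transmission of the output and the input

In [7], the plant is $\dot x=Ax+B\hat u$, and each transmission resets both $\hat y$ to $y$ and $\hat u$ to $u$. The rule is (3) with $\hat y-y$ replaced by $e:=(\hat y-y,\hat u-u)$. Theorem 1 does not cover this loop, since the mechanism reads $u$. Let $\Phi:=e^{AT}$ and $\Gamma:=\int_0^Te^{As}B\,ds$.

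**Theorem 3.** Consider this loop with $d=0$. Suppose that $\sigma<1$ and that $(\Phi,\Gamma,C)$ is controllable and observable. There is a nonlinear controller, which reads $\hat y$ and the transmission instants, and there are constants $M,t^*$ such that every solution satisfies
$$|(x,\hat y,\hat u)(t)|\le M|(x,\hat y,\hat u)(0)|\ \ \text{for }t\ge0,\qquad (x,\hat y,\hat u)(t)=0\ \ \text{for }t\ge t^*.$$
If $\sigma\ge1$ and $A$ is not Hurwitz, no controller that stays at rest on zero data achieves convergence for all solutions. □

For an unstable minimal plant, the supremum of $T$ is therefore infinite and the infimum of $\varepsilon\mu$ is one. Both can be approached together. The controller of Theorem 3 makes the transmissions periodic until the state vanishes. This confirms the caution in [7] that a smaller $\varepsilon\mu$ need not mean fewer transmissions.

## VI. Illustrative example

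The plant considered in [2], [7] has transfer function $\dfrac{4s-1}{(s-1)(s-2)}$. Every period is non-pathological, $\Lambda=5$, and the right-hand side of (10) equals $0.6$ for $p_0=1$.

| Result | Loop | Controller | Parameters |
|---|---|---|---|
| [7], smallest $\varepsilon\mu$ | synchronous | linear | $\sigma\approx0.011$, $T=0.0109$ |
| Any small-gain certificate | either | linear | only $\sigma<0.6$ |
| Theorem 2 | sensor link | linear, order 2 | $\sigma^2+15T<1$ |
| Corollary 1 | sensor link, with a separate actuator link if desired | Controller II | all $\sigma<1$, $T>0$ |
| Theorem 3 | synchronous | nonlinear | all $\sigma<1$, $T>0$ |

For instance, Theorem 2 allows $\sigma=0.91$ at $T=0.0114$, the largest dwell-time reported in [7]. The rows differ in architecture and controller class, and they compare stability guarantees only.

The gap with small-gain designs is unbounded. For the plant $(s-z_0)/(s^2-1)$, the bound (10) tends to zero as $z_0\to1$. Theorem 2 allows $\sigma^2+6T<1$ for every $z_0>0$ with $z_0\ne1$.

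## VII. Conclusion

For closed, homogeneous output-based mechanisms of bounded rate, stabilizability reduces to a test on the unforced plant. One controller serves every mechanism that passes the test. For the relative rule, the limit on the threshold is one, and linear controllers can approach it under the assumptions of Theorem 2.

These results concern stability. We have not optimized overshoots or disturbance gains, which may be large, and co-design remains relevant for that purpose. We do not know whether linear controllers can reach every pair $(\sigma,T)$ allowed by Corollary 1.

## Appendix

The letter $c$ denotes a positive constant that may change from line to line.

**Proof of Lemma 1.** By items (i) and (ii) of Assumption 1 and the compactness of the range of $\theta$, we have $\frac{d}{dt}\|\eta\|^D\le c(\|\eta\|^D+|y|^D)$ during flows and $\|\eta^+\|\le c(\|\eta\|+|y|)$ at jumps. With item (iii), it follows that for each $L>0$ there is $c_L$ such that
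$$\rho(t)\le c_L\big(\rho(s)+|u|_{[s,t]}+|d|_{[s,t]}\big),\qquad 0\le t-s\le L. \tag{12}$$

We claim that there is an integer $L_1$ with the following property. If a solution on $[s,s+L_1]$ has $\rho(s)>0$ and $b\le\rho(s)/L_1$ throughout, then $\rho(t)\le\rho(s)/2$ for some $t\in[s+1,s+L_1]$.

Suppose not. By item (ii), for each integer $k$ there is a solution on $[0,k]$ with $\rho(0)=1$, $b\le1/k$, and $\rho>1/2$ on $[1,k]$. On each bounded interval, these solutions are uniformly bounded by (12), and hence uniformly Lipschitz between jumps.

By a diagonal argument and the Arzelà–Ascoli theorem, we pass to a subsequence along which, for every $j$, the time of the $j$-th jump converges in $[0,\infty]$, its type is eventually constant, and the arcs between jumps converge locally uniformly. A missing jump is assigned the time $\infty$. By item (iii), the limiting jump times do not accumulate. By item (i), the limit is a complete solution with $u=0$, $d=0$ and $z=0$. It is a null run with $\rho\ge1/2$ for $t>1$, which contradicts (b). This proves the claim.

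When the hypothesis of the claim fails, (12) gives $\rho(s+1)\le c\sup_{[s,s+L_1]}b$. In all cases, there is therefore $s'\in[s+1,s+L_1]$ such that
$$\rho(s')\le\tfrac12\rho(s)+c\sup_{[s,s+L_1]}b .$$
Iterate this inequality until at most $L_1$ units of time remain before $t$, and apply (12) on the remaining interval. Summing the geometric series gives (8) with $e^{\alpha_1L_1}=\sqrt2$. □

**Proof of Theorem 1.** *(a)⇒(b).* Along a null run, a controller started at rest returns $u=0$. Every null run is thus a closed-loop solution, and the complete ones converge.

*(c)⇒(a) and (d)⇒(a).* Both controllers have the rest state $\chi=0$.

*(b)⇒(c).* The set of compatible states always contains $x$ and $\hat x$, and flows preserve its dimension. At a reset, the new linear constraint excludes the previous $\hat x$, so the dimension drops. Hence there are at most $n$ resets.

At a reset, $|\hat x^+|\le|x|$, so $\rho+|\chi|$ is multiplied by at most a constant. Between resets, every transmitted value equals $C_i\hat x$, so $b\le c|\chi|$. By Assumption 2 and (8), $\rho+|\chi|$ decays exponentially between resets, with uniform constants. Concatenating at most $n+1$ such estimates gives (c).

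*(b)⇒(d).* In this part, $c$ depends neither on $\kappa$ nor on the length $L$ introduced below. Let
$$\tilde x:=x-\hat x,\qquad V:=\tilde x^T\Omega\tilde x,\qquad W:=\rho+r+\sqrt V .$$

*Step 1: the filter.* The matrix $\Omega-\Omega_0$ is a sum, over the past updates, of terms $\kappa e^{-F^T(t-t_k)}C_i^TC_ie^{-F(t-t_k)}$. Since $|e^{-Ft}|\le e^{-t}$, Assumption 1(iii) gives
$$\Omega_0\le\Omega\le c\kappa I. \tag{13}$$
During flows,
$$\tfrac{d}{dt}\log\det\Omega=\operatorname{tr}\Omega^{-1}-2\operatorname{tr}F\ge-2\operatorname{tr}F, \tag{14}$$
$$\dot V=-2(|A|+1)V+|\tilde x|^2+2\tilde x^T\Omega w\le-V+|\tilde x|^2+c\kappa|w|^2 .$$

At an update, let $S:=\kappa^{-1}I+C_i\Omega^{-1}C_i^T$. Completing the square gives, for every $\xi$,
$$(\xi-\hat x)^T\Omega(\xi-\hat x)+\kappa|z-C_i\xi|^2=(\xi-\hat x^+)^T\Omega^+(\xi-\hat x^+)+\nu^TS^{-1}\nu .$$
For $\xi=x$, the left-hand side equals $\bar V:=V+\kappa|E_iv|^2$. Taking $\xi=x$ and $\xi=\hat x^+$, we obtain
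$$V^+\le\bar V,\qquad \kappa|z-C_i\hat x^+|^2\le\nu^TS^{-1}\nu\le\bar V. \tag{15}$$
All eigenvalues of $\kappa S$ are at least one. Therefore
$$\frac{\det\Omega^+}{\det\Omega}=\det(\kappa S)\ge\kappa\lambda_{\max}(S)\ge\frac{\kappa|\nu|^2}{\bar V}. \tag{16}$$
Combining the flow and jump inequalities for $V$ with Assumption 1(iii) gives
$$V(t)\le e^{s-t}V(s)+\int_s^te^{s'-t}|\tilde x(s')|^2ds'+c\kappa|d|^2_{[s,t]}. \tag{17}$$

*Step 2: general bounds.* We always have $|\tilde x|\le\rho+r$, $|u|\le M_0r$ and $r(t)\ge e^{s-t}r(s)$ for $t\ge s$. If there is no update from $s$ to $t$, Assumption 2 gives
$$r(t)\le M_0e^{-\alpha_0(t-s)}r(s). \tag{18}$$
At an update, (13) and (15) give $|\hat x^+|\le|x|+c\sqrt{\bar V}$. Hence every jump of the mechanism satisfies
$$W^+\le c\big(W+\sqrt\kappa\,|v|\big). \tag{19}$$
Every transmitted value, whether discarded or not, satisfies
$$|z|\le cr^++\sqrt{\bar V/\kappa}. \tag{20}$$
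This follows from the discarding rule in the first case and from (15) in the second.

By (12), (17), (18), (19) and Assumption 1(iii), for each $L$ there is $R_L\ge1$, independent of $\kappa$, such that
$$W(t)\le R_L\big(W(s)+\sqrt\kappa\,|d|_{[s,t]}\big),\qquad0\le t-s\le L. \tag{21}$$

*Step 3: few updates matter.* Consider an interval $[s,s+L]$ with $W(s)>0$ on which $|d|\le W(s)/\kappa$. We measure all signals in units of $W(s)$. By (21), $W\le2R_L$ and $\bar V\le cR_L^2$ on this interval.

Call an update *large* if $r^+\ge\kappa^{-1/8}$. After the first large update in the interval, $r\ge\kappa^{-1/8}e^{-L}$. Every later update thus has $|\nu|>\kappa^{-3/8}e^{-L}$. By (16), it multiplies $\det\Omega$ by at least
$$\frac{\kappa^{1/4}e^{-2L}}{cR_L^2}\ge\kappa^{1/5},$$
where the inequality holds once $\kappa$ is large enough for the given $L$. If there are $j$ such later updates, (13) and (14) give
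$$\tfrac j5\log\kappa\le n\log(c\kappa)-\log\det\Omega_0+2L\operatorname{tr}F .$$
Hence $j\le5n$ for large $\kappa$.

*Step 4: contraction.* Remove the first large update and all later updates. At most $5n+1$ jumps are removed, and at most $5n+2$ pieces remain. Each piece contains either no update or only updates that are not large.

Let $\epsilon:=R_L\kappa^{-1/8}$. On a piece starting at $s'$, apply (18) from $s'$ or from the most recent update. This gives
$$r(t)\le M_0e^{-\alpha_0(t-s')}r(s')+M_0\epsilon .$$
By (20), $b\le c(r+\epsilon)$, where $r$ is evaluated just after the jump at transmission instants. We now use (8) to bound $\rho$, and then (17) to bound $V$. With $\alpha_2:=\min\{\alpha_0,\alpha_1,1/4\}$, we obtain on the piece
$$W(t)\le M_2\big(e^{-\alpha_2(t-s')}W(s')+\epsilon\big),$$
where $M_2\ge1$ depends neither on $L$ nor on $\kappa$. By (19), after enlarging $M_2$, each removed jump satisfies $W^+\le M_2(W+\epsilon)$. Composing at most $10n+3$ inequalities gives
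$$W(s+L)\le M_2^{10n+3}\big(e^{-\alpha_2L}+(10n+3)\epsilon\big).$$

First fix $L$ such that $M_2^{10n+3}e^{-\alpha_2L}\le1/4$. Then choose $\kappa^*$ such that, for all $\kappa\ge\kappa^*$, Step 3 applies and $M_2^{10n+3}(10n+3)\epsilon\le1/4$. In the original units, this yields $W(s+L)\le W(s)/2$.

If the hypothesis of Step 3 fails, then $W(s)\le\kappa|d|_{[s,s+L]}$, and we use (21). In all cases,
$$W(s+L)\le\tfrac12W(s)+2R_L\kappa\,|d|_{[s,s+L]} .$$
Finally, $\rho+|\chi|\le W$ and $W(0)\le c(\rho(0)+|\chi(0)|)$. Iterating the last inequality and using (21) gives (7). □

**Proof of Corollary 1.** *(i), necessity.* In each of the following cases we exhibit a complete null run that does not converge.

- If $\sigma\ge1$, take $\hat y=0$ and a solution $x$ that does not decay. The rule allows waiting forever.
- If $(C,e^{AT})$ is not detectable, take $\hat y=0$ and a non-decaying solution with $y(kT)=0$ for all $k$. Transmit at the times $kT$.
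- If $A$ is singular, take a constant $x\in\ker A\setminus\{0\}$ and $\hat y=Cx$, and wait forever.

*(i), sufficiency.* Consider a complete null run. Suppose first that $\hat y\ne0$ at all times. There is then no transmission, and $|\hat y-y|\le\sigma|y|$ for $t>T$. Since $\sigma<1$, the output is bounded and $2\hat y^Ty\ge|\hat y|^2$ for $t>T$. The Laplace transform $\hat y^TC(sI-A)^{-1}x(0)$ is therefore unbounded as $s\downarrow0$. This is impossible because $A$ is nonsingular.

Hence $\hat y=0$ from some time on. Waiting beyond $\tau=T$ then requires $y=0$ on an interval, and thus $y\equiv0$ by analyticity. Otherwise, zeros are transmitted every $T$ units of time. In both cases $y(t_1+kT)=0$ for some $t_1$ and all $k\ge0$. Detectability of $(C,e^{AT})$ gives $x\to0$.

*(ii).* A time-out forces a first transmission, after which $\hat y=0$. The argument above then applies. With periodic checks and $\hat y=0$, every nonzero checked value must be transmitted, so again $y(t_1+kT)=0$ for all $k$.

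*(iii).* By the same argument, the output $y_i$ of each sensor vanishes on an arithmetic progression of step $T_i$. Write $y_i(t)=\sum_\lambda P_{i\lambda}(t)e^{\lambda t}$, where $\lambda$ ranges over the distinct eigenvalues of $A$ and the $P_{i\lambda}$ are polynomials. The numbers $e^{\lambda T_i}$ are distinct, so all $P_{i\lambda}$ vanish. Thus $y\equiv0$, and $x\to0$ by detectability. □

**Proof of Theorem 2.** *Step 1: a target loop.* Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $C=(C_u\ \ C_s)$, where $A_s$ is Hurwitz and $A_u$ has the eigenvalues $\lambda_j$. If $A_u$ is empty, take $J=0$ below; Step 1 is then immediate.

Take $\epsilon_0>0$ so small that (11) holds with $\Lambda':=\Lambda+n\epsilon_0$ in place of $\Lambda$. The pair $(C_u,A_u)$ is observable. After normalizing the observability Gramian of $(C_u,-A_u-\epsilon_0I)$ to the identity, we have
$$A_u+A_u^T+2\epsilon_0I=C_u^TC_u . \tag{22}$$
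Taking traces gives $|C_u|^2\le\operatorname{tr}(C_u^TC_u)\le2\Lambda'$. In a complex Schur basis, (22) shows that $A_u$ and $C_u^TC_u$ have the same strictly upper triangular part. The norm of that part is at most $\operatorname{tr}(C_u^TC_u)/\sqrt2$. Hence $|A_u|\le\sqrt2\,\Lambda'$.

Let $\beta:=2/(1-\sigma^2)\ge2$ and $J:=-\beta\binom{C_u^T}{0}$. Consider
$$\dot\xi=A\xi+J\hat y,\qquad\bar y:=C\xi,\qquad\bar e:=\hat y-\bar y . \tag{23}$$
Equivalently, $\dot\xi=(A+JC)\xi+J\bar e$. The matrix $A+JC$ is block triangular, and it is Hurwitz by (22).

Consider the steady-state response to an input $\bar e$ of frequency $\omega$. The stable part of $\xi$ vanishes and $\mathrm j\omega\xi_u=A_u\xi_u-\beta C_u^T\hat y$. Multiplying by $\xi_u^*$ and using (22) gives $2\operatorname{Re}(\bar y^*\hat y)\le|\bar y|^2/\beta$. Since $1-1/\beta=\sigma^2+1/\beta$, it follows that
$$|\bar e|^2\ge\sigma^2|\bar y|^2+Q,\qquad Q:=|\hat y|^2+|\bar y|^2/\beta .$$

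We also have $|\omega||\bar y|\le|A_u||\bar y|+\beta|C_u|^2|\hat y|$. This is trivial for $|\omega|\le|A_u|$, and it follows from the resolvent bound otherwise. By the Cauchy–Schwarz inequality,
$$\omega^2|\bar y|^2\le(2\beta+4\beta^2)\Lambda'^2Q\le5\beta^2\Lambda'^2Q .$$
Let $h:=2T/\pi$. Condition (11) for $\Lambda'$ gives $5\beta^2\Lambda'^2h^2<80/(9\pi^2)<1$. Moreover, $Q\ge|\bar e|^2/(1+\beta)$. We conclude that the map $\bar e\mapsto(\sigma\bar y,h\dot{\bar y})$ has an $L_2$-gain $\gamma<1$.

*Step 2: the controller.* By the rank condition, there are $X$ and $D_0$ such that $AX+J=BD_0$ and $CX=0$. Let $H$ be given by F1, for a value of $\epsilon$ to be chosen below. Take
$$\dot x_c=(A+BH)p,\qquad u=Hp+D_0\hat y,\qquad p:=x_c+X\hat y .$$
This controller has the form (9). The variable $\xi:=x-x_c$ is continuous and satisfies
$$\dot\xi=A(x-p)+BD_0\hat y=A\xi+J\hat y .$$
Thus (23) holds, and $y=\bar y+Cp$. Let $t_1<t_2<\cdots$ be the transmission instants and $\Delta_k$ the jumps of $\hat y$. Then
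$$p(t)=e^{(A+BH)t}p(0)+\sum_{t_k\le t}e^{(A+BH)(t-t_k)}X\Delta_k . \tag{24}$$

*Step 3: stability.* Let $I_k:=[t_k,t_k+T)$, and let $O$ be the set of times $t\ge T$ that lie in no $I_k$. Fix a finite horizon whose endpoint is not interior to any $I_k$. The $L_2$-norms $\|\cdot\|_2$ and the sums below are restricted to this horizon. Let $N_0:=|(x,x_c,\hat y)(0)|$. Constants $c$ do not depend on $H$, whereas constants $c_H$ may.

Since $\hat y$ is constant on each $I_k$ and $A+JC$ is Hurwitz,
$$\Big(\sum_k|\Delta_k|^2\Big)^{1/2}\le c\big(\|\hat y\|_2+N_0\big)\le c\big(\|\bar e\|_2+N_0\big). \tag{25}$$
On $O$, and just before each $t_k$, all the jumps appearing in (24) are at least $T$ units of time old. By F1, the separation of the $t_k$, and (25),
$$\|p\|_{L_2(O)}+\Big(\sum_k|p(t_k^-)|^2\Big)^{1/2}\le c\epsilon\|\bar e\|_2+c_HN_0 . \tag{26}$$

We bound $\bar e$ on three sets that cover the horizon.

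- On $I_k$, we have $\bar e(t)=\bar y(t_k)-\bar y(t)+Cp(t_k^-)$, and F2 applies to $\bar y(t_k)-\bar y(t)$.
- On $O$, rule (3) gives $|\bar e|\le\sigma|\bar y|+2|Cp|$ almost everywhere.
- On $[0,\min\{T,t_1\})$, we have $|\bar e|\le c_HN_0$.

With (26) and Step 1, these bounds give
$$\|\bar e\|_2\le\|(\sigma\bar y,h\dot{\bar y})\|_2+c\epsilon\|\bar e\|_2+c_HN_0\le(\gamma+c\epsilon)\|\bar e\|_2+c_HN_0 .$$
Choose $\epsilon$ such that $\gamma+c\epsilon<1$. Then $\|\bar e\|_2\le c_HN_0$, uniformly in the horizon. By (23)–(25), $\|(x,x_c,\hat y)\|_{L_2(0,\infty)}\le c_HN_0$, uniformly in $\tau(0)$.

Consequently, there is a fixed $L$ such that the norm of the state is at most $N_0/2$ at some time in $[1,L]$. The flows and jumps are linear and the jumps are separated by $T$, so the growth on $[0,L]$ is uniformly bounded. Iterating gives exponential stability. □

**Proof of Theorem 3.** If $\sigma\ge1$, take $\hat y=0$, $\hat u=0$, the controller at rest, and a solution $x$ that does not decay. Then $|e|=|y|\le\sigma|y|$, so the rule allows waiting forever. From now on, let $\sigma<1$ and fix a unit vector $a$ in the input space.

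*Step 1: an alternating trajectory.* We construct a trajectory of $x_{k+1}=\Phi x_k+\Gamma u_k$ that starts and ends at rest, and whose sequence $z_k^1:=(Cx_k,u_k)$ has the following properties. It is nonzero exactly for $1\le k\le m$, where $m>n$, and $(z^1_k)^Tz^1_{k-1}\le0$ for all $k$.

Trajectories from rest to rest are the coefficient sequences of vector polynomials $(X,U)$ that satisfy $(I-sΦ)X(s)=s\Gamma U(s)$. Start from $U=\det(I-s\Phi)a$ and $X=s\operatorname{adj}(I-s\Phi)\Gamma a$, and divide by the greatest common divisor of all entries. Let $Z:=(CX,U)=\sum_{i=0}^\ell Z_is^i$, with $Z_\ell\ne0$. By observability, a zero of $Z$ would also be a zero of $X$. Hence $Z$ has no zero.

We now multiply by $(1-s)^P$, as in the proof of Pólya's theorem on positive forms [26]. For $0\le k\le P+\ell$, the coefficient of $s^k$ in $(1-s)^PZ(s)$ is
$$\sum_i(-1)^{k-i}\binom P{k-i}Z_i=(-1)^k\binom{P+\ell}k\Big[G\Big(\frac k{P+\ell}\Big)+O(1/P)\Big]$$
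uniformly in $k$, where
$$G(\vartheta):=\sum_i(-1)^iZ_i\vartheta^i(1-\vartheta)^{\ell-i}.$$
For $0\le\vartheta<1$, we have $G(\vartheta)=(1-\vartheta)^\ell Z\big(-\vartheta/(1-\vartheta)\big)$, and $G(1)=\pm Z_\ell$. Thus $G$ does not vanish on $[0,1]$. For large $P$, all the coefficients are therefore nonzero, and consecutive ones have negative inner products. Delaying this trajectory by one step gives $z^1$. In particular,
$$|z_k^1-z^1_{k-1}|>\sigma|z^1_k|,\qquad1\le k\le m+1. \tag{27}$$

*Step 2: identification.* Waiting beyond $\tau=T$ requires $|y|\le|\hat y|/(1-\sigma)$, and hence
$$|\hat u-u|\le\frac{\sigma|\hat y|}{1-\sigma}. \tag{28}$$

Until the first transmission, the controller outputs $u(t)=t|\hat y|a$. If $\hat y\ne0$, (28) forces a transmission by time $T+2\sigma/(1-\sigma)$. If $\hat y=0$, waiting beyond $T$ requires $\hat u=0$ and $y=0$ on an interval. By observability, the loop is then at the origin.

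After a transmission with values $(y_k,u_k)$, the controller outputs
$$u=u_k+\Big(|u_k|+\frac{|y_k|}{1-\sigma}\Big)a .$$
This violates (28) unless $y_k=0$ and $u_k=0$. In that case, waiting again implies that the loop is at the origin, and the controller keeps $u=0$ forever. Otherwise, the next transmission occurs exactly $T$ units of time later. After $n$ equally spaced transmissions, the controller knows the state, by observability of $(C,\Phi)$.

*Step 3: steering.* Give the index $0$ to the last of these transmissions, so that $x_0$ and $u_0$ are known. By controllability, there are inputs $u_1,\dots,u_n$, linear in $(x_0,u_0)$, such that $x_{n+1}=0$. Take $u_k=0$ for $k>n$, and let $z^0_k$ be the resulting output-input sequence. Define
$$z_k:=z^0_k+\lambda\,|(x_0,u_0)|\,z^1_k .$$
If $(x_0,u_0)=0$, the loop is already at the origin. Otherwise, by (27), a sufficiently large fixed $\lambda$ ensures $|z_k-z_{k-1}|>\sigma|z_k|$ for $1\le k\le m+1$.

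The controller outputs the input component of $z_k$ on the interval preceding transmission $k$. At $\tau=T$, we then have $|e|=|z_k-z_{k-1}|>\sigma|y|$, so each transmission occurs as planned. After transmission $m+1$, we have $(x,\hat y,\hat u)=0$, and the controller keeps $u=0$. The total duration and the number of steps are bounded independently of the initial state, and each step amplifies the norm by a bounded factor. This gives $M$ and $t^*$. □
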